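\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal Stochastic Smoothing\\ from Partial Spectral Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Accelerated methods for semidefinite programming replace the maximum eigenvalue of a $d\times d$ matrix by a smooth approximation. Deterministic smoothing is essentially dimension-free, but uses all $d$ eigenvectors. Stochastic smoothing uses one eigenvector, but loses a power of $d$. We determine the whole trade-off between these two extremes. Among all averages of convex functions whose gradients are density matrices of rank at most $m$, the best product of bias and smoothness in the Schatten $p$-norm is
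\[
\Theta\Big(\min\{p,\log d\}+\frac{\sqrt d}{m^{1/2+2/p}}\Big),\qquad 1\le m\le d,\quad 2\le p\le\infty,
\]
with absolute constants. In the Frobenius norm, order $d^{1/3}$ eigenvectors are therefore necessary and sufficient for dimension-free smoothing, with no assumption on the spectrum. The optimal oracle adds Gaussian noise and truncates the spectrum at a random index. We also show that one eigenvector and a perturbation of rank $r\ge2$ give exactly the order $d/\sqrt r$.
\end{abstract}

\section{Introduction}
We study smooth approximations of the maximum eigenvalue on the space $S^d$ of real symmetric $d\times d$ matrices, $d\ge2$. They take the form
\begin{equation}\label{eq:model}
F(X)=\E_\xi[f_\xi(X)],
\end{equation}
where each $f_\xi$ is convex and the law of $\xi$ does not depend on $X$. This is the model of stochastic convex optimization used by Lezane and d'Aspremont \cite{LdA}, who apply it to large semidefinite programs. Three quantities govern the usefulness of $F$: its distance to $\lmax$, its smoothness constant, and the number of eigenvectors in one gradient of $f_\xi$. We find the optimal relation between them.

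\subsection{Problem settings}
We write $\|\cdot\|_p$ for the Schatten norm, so $p=2$ is the Frobenius norm and $p=\infty$ is the spectral norm. Throughout, $2\le p\le\infty$. A differentiable convex function $F$ is an \emph{$(\epsilon,L)$-smoothing} if, for some constant $a$ and all $X,H\in S^d$,
\begin{equation}\label{eq:smoothing}
\begin{gathered}
a\le F(X)-\lmax(X)\le a+\epsilon,\\
F(X+H)-F(X)-\langle\nabla F(X),H\rangle\le \tfrac L2\|H\|_p^2 .
\end{gathered}
\end{equation}
The function $\theta F(\cdot/\theta)$ is then a $(\theta\epsilon,L/\theta)$-smoothing, so only the product $L\epsilon$ matters.

\textbf{Smoothing with $m$ eigenvectors.} Let
\[
\Delta_m=\{Y\in S^d:\ Y\succeq0,\ \tr Y=1,\ \operatorname{rank}Y\le m\},
\]
and let $\cF_m$ be the class of convex functions $f:S^d\to\R$ that have a subgradient in $\Delta_m$ at every point. With $f^*$ the convex conjugate, such a function satisfies
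\[
f(X)=\max_{Y\in\Delta_m}\{\langle X,Y\rangle-f^*(Y)\}.
\]
The class allows any additive perturbation of $X$, any penalty on $Y$, and maxima over several such choices. We denote by $K_p(d,m)$ the infimum of $L\epsilon$ over all smoothings \eqref{eq:model} with $f_\xi\in\cF_m$.

Randomness is unavoidable as soon as $m<d$. Indeed, any smoothing attains its minimum over traceless matrices, and its gradient there is a multiple of the identity.

\textbf{Smoothing with a perturbation of rank $r$.} Low-rank noise keeps matrix-vector products cheap. Let $\mathcal R_r\subset\cF_1$ be the class of functions
\[
f(X)=\max_l\lmax(X+Z_l),
\]
where the ranges of the finitely many $Z_l\in S^d$ span a space of dimension at most $r$. We denote by $K'_p(d,r)$ the infimum of $L\epsilon$ over all smoothings \eqref{eq:model} with $f_\xi\in\mathcal R_r$.

\subsection{Related work}

\subsubsection{Full and partial decompositions.}
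The Moreau envelope gives $K_2(d,d)=O(1)$, and Nesterov's softmax \cite{Nes} gives $K_\infty(d,d)=O(\log d)$. Like mirror prox \cite{Nem}, both use the entire spectrum. Methods that keep only a few eigenvectors include spectral bundle methods \cite{HR}, approximate softmax gradients \cite{dA} and truncated projections \cite{KBCK,Gar}. The guarantees of \cite{dA} and \cite{Gar} save eigenvectors when the spectrum decays or has a gap at the solution. They give no such saving for an arbitrary matrix.

\subsubsection{Stochastic smoothing.}
For standard Gaussian vectors $z_i$ and fixed $k\ge3$, d'Aspremont and El Karoui \cite{dAEK} proved that
\begin{equation}\label{eq:daek}
F_{k,\epsilon}(X)=\E\Big[\max_{i\le k}\lmax\big(X+(\epsilon/d)z_iz_i^T\big)\Big]
\end{equation}
has bias at most $k\epsilon$ and smoothness $O(d/\epsilon)$. Dense Gaussian noise gives $K_2(d,1)=O(\sqrt d)$ by the general estimate of \cite{DBW}, as observed by Abernethy, Lee and Tewari \cite{ALT}. The same preprint states a bound $O(\sqrt{d\log d})$ in the spectral norm, which we do not use. These perturbations also appear in online learning \cite{HKW,GHM,KW}, where Kot{\l}owski and Warmuth conjectured that Gaussian noise is the best rotation-invariant choice. All these smoothing bounds concern $m=1$, and none comes with a matching lower bound.

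\subsubsection{Sketched matrix functions.}
Another family of oracles applies a matrix function to a random vector \cite{BBN,AL,CDST,NR}. In particular, Carmon, Duchi, Sidford and Tian \cite{CDST} obtain $L\epsilon=O(\log d)$ in the spectral norm with an unbiased gradient estimate of rank one. That estimate does not come from convex sample functions. Our lower bounds do not apply to it, and they are not lower bounds on the arithmetic cost of semidefinite programming.

\subsection{Our contributions}

\subsubsection{The Exact Trade-off.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result,
\begin{equation}\label{eq:main}
K_p(d,m)=\Theta\Big(\min\{p,\log d\}+\frac{\sqrt d}{m^{1/2+2/p}}\Big),
\end{equation}
uniformly in $d$, $m$ and $p$. For fixed $p<\infty$, a partial decomposition matches the full one, up to constants, exactly when $m=\Omega(d^{p/(p+4)})$. The threshold is $d^{1/3}$ in the Frobenius norm. In the spectral norm it is $d/\log^2d$. Theorem~\ref{thm:rank} shows that $K'_p(d,r)=\Theta(d/\sqrt r)$. Table~\ref{tab} compares these bounds with earlier ones.

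\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Gradient rank & Noise & Frobenius norm & Spectral norm & Source\\
\hline\hline
$d$ & none & $O(1)$ & $O(\log d)$ & classical, \cite{Nes}\\
$1$ & rank $3$ & $O(d)$ & $O(d)$ & \cite{dAEK,ALT}\\
$1$ & dense & $O(\sqrt d)$ & $O(\sqrt{d\log d})$ & \cite{DBW,ALT}\\
\hline
$m$ & any & $\Theta(1+\sqrt d/m^{3/2})$ & $\Theta(\log d+\sqrt{d/m})$ & $(\star)$\\
$1$ & rank $r\ge2$ & $\Theta(d/\sqrt r)$ & $\Theta(d/\sqrt r)$ & $(\star)$\\
\hline
\end{tabular}
\caption{The product $L\epsilon$. Rows marked $(\star)$ are proved here.}\label{tab}
\end{table}

\subsubsection{Proof Techniques.}
The curvature created by a truncation involves inverse eigenvalue gaps, and bounding the gaps alone is too weak. We instead fix one eigenpair, through a change of variables of Kac--Rice type \cite{AW}, and resample one row of the remaining matrix. By interlacing, this moves the index of the eigenvalue by at most one, so no factor of $d$ is lost. Within this scheme we adapt Schur complement estimates from \cite{ESY} and \cite{APSSS}.

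The lower bound is a Dvoretzky phenomenon, in the spirit of Milman's proof \cite{Mil}. On a random subspace of dimension $O(m)$, a function of $\cF_m$ barely distinguishes one direction from another, so a small change of $X$ moves its whole gradient. A plain union bound over subspaces loses a factor $\sqrt m$. We avoid this loss by ordering the directions of the gradient as in pivoted QR \cite{BG}.

\subsection{Applications to semidefinite programming}
The dual of a semidefinite program with fixed trace can be written \cite{HR}
\begin{equation}\label{eq:sdp}
\min_{X\in\mathcal X}\ \lmax(X),
\end{equation}
with $\mathcal X$ convex. If $\mathcal X$ has Frobenius diameter $D$, the smoothing \eqref{eq:daek} leads to $O(\sqrt d\,D/\epsilon)$ accelerated iterations. Corollary~\ref{cor:sdp} needs $O(D/\epsilon)$ iterations with $\lceil d^{1/3}\rceil$ eigenvectors per sample. We count iterations and projections only, and we assume that eigenpairs are computed exactly.

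The experiments in \cite{LdA} find the constant $d/\epsilon$ of \eqref{eq:daek} too pessimistic on their instances, which supports the use of oblivious step-sizes. Corollary~\ref{cor:daek} shows that this constant has the right order in the worst case.

\section{Preliminaries}
The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. The matrix $W\in S^d$ follows the Gaussian orthogonal ensemble, with off-diagonal variance $1$ and diagonal variance $2$. We use three standard facts.
\begin{itemize}
\item[(G1)] If $h$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\E e^{x(h-\E h)}\le e^{x^2\ell^2/2}$ for all $x$. The expected maximum of $J$ centered variables satisfying this bound is at most $\ell\sqrt{2\log J}$ \cite[Theorem 5.5 and Section 2.5]{BLM}.
\item[(G2)] We have $\E\lmax(W)\le2\sqrt d$. If $G$ is a standard Gaussian $d\times n$ matrix with $n\le d$ and singular values $s_i$, then $\E\|G\|_\infty^2\le Cd$ and $\E\max_i|s_i-\sqrt d|\le C\sqrt n$ \cite[Theorems II.11 and II.13]{DS}.
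\item[(G3)] A polynomial $y$ of degree at most two in a Gaussian vector satisfies $(\E y^4)^{1/4}\le3(\E y^2)^{1/2}$ \cite[Theorem 5.10]{Jan}. By H\"older's inequality, $(\E y^2)^{1/2}\le9\,\E|y|$.
\end{itemize}

We write $\lambda_1\ge\dots\ge\lambda_d$ and $u_1,\dots,u_d$ for the eigenvalues and orthonormal eigenvectors of a matrix $M$. We set $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $H_{ij}=u_i^THu_j$. When the spectrum is simple, derivatives in the direction $H$ are given by
\begin{equation}\label{eq:deriv}
\lambda_i'=H_{ii},\qquad \lambda_i''=2\sum_{j\ne i}\frac{H_{ij}^2}{\lambda_i-\lambda_j},\qquad \Lambda_k''=2\sum_{i\le k<j}\frac{H_{ij}^2}{\lambda_i-\lambda_j}.
\end{equation}
Matrices with a repeated eigenvalue form an algebraic set of codimension two. Hence, for fixed $H$ and almost every $M$, the spectrum is simple on the whole line $M+\R H$. Finally, Jensen's inequality gives $|Hu_i|^p\le u_i^T(H^2)^{p/2}u_i$, so
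\begin{equation}\label{eq:columns}
\big\|(|Hu_i|)_{i\le d}\big\|_{\ell_p}\le\|H\|_p .
\end{equation}

\subsection{Useful Lemmas}
Let $\delta_H^2F(X)=F(X+H)+F(X-H)-2F(X)$.

\begin{lemma}\label{lem:second}
A convex $F:S^d\to\R$ is differentiable and satisfies the second line of \eqref{eq:smoothing} if and only if $\delta_H^2F(X)\le L\|H\|_p^2$ for all $X,H$.
\end{lemma}
\begin{proof}
For one direction, add the inequalities for $H$ and $-H$. For the other, $s\mapsto F(X+sH)-L\|H\|_p^2s^2/2$ is continuous and midpoint concave, hence concave. The convex function $F$ is then differentiable along every line, hence differentiable, and concavity gives the inequality.
\end{proof}

The next lemma is the main tool for both upper bounds. Fix $H\in S^d$ and $\sigma>0$. Let $M=A+\sigma W$, where $A\in S^d$ is random and independent of $W$. For a \emph{deterministic} real $\lambda$ and unit vector $u$, let $M_u$ be the compression of $M$ to $u^\perp$, and put
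\[
\omega(u)=|Hu-(u^THu)u|^2,\qquad \iota=1+\#\{\text{eigenvalues of $M_u$ above $\lambda$}\}.
\]
When $\omega(u)>0$, let $v=(Hu-(u^THu)u)/\sqrt{\omega(u)}$. In the decomposition $u^\perp=\R v\oplus\{u,v\}^\perp$, write
\[
M_u=\begin{pmatrix}v^TMv&b^T\\ b&N\end{pmatrix},\qquad y=\lambda-v^TMv-b^T(\lambda-N)^{-1}b .
\]
Almost surely $\lambda-N$ is invertible and $\det(\lambda-M_u)=y\det(\lambda-N)\neq0$.

\begin{lemma}\label{lem:resample}
Fix an index $i$ and a measurable function $Q=Q(\lambda,u,M_u)\ge0$ that is even in $u$. Suppose that for each $(\lambda,u)$ with $\omega(u)>0$ there is a $\sigma$-field $\cG$, for which $Au$ and $N$ are measurable, such that
\begin{equation}\label{eq:hyp}
\E\big[\,|y|\,Q\,\one_{\iota=i}\mid\cG\big]\le \Gamma\,\E\big[\,|y|\mid\cG\big],
\end{equation}
where $\Gamma$ is a constant. Then the eigenpairs of $M$ satisfy
\[
\E\big[\omega(u_i)\,Q(\lambda_i,u_i,M_{u_i})\big]\le\Gamma\sum_{j:\,|j-i|\le1}\E|Hu_j|^2 .
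\]
\end{lemma}
\begin{proof}
Consider the map $(\lambda,u,B)\mapsto\lambda uu^T+B$, where $B$ is a symmetric operator on $u^\perp$. A matrix with simple spectrum has the $2d$ preimages $(\lambda_j,\pm u_j,M_{u_j})$. Rotating $u$ in a direction $w\perp u$, and $B$ with it, changes only the off-diagonal block to first order, by $(\lambda-B)w$. The Jacobian is therefore $|\det(\lambda-B)|$.

For fixed $u$ and given $A$, the vector $Mu$ and the matrix $M_u$ are independent. The conditional density of $Mu$ at $\lambda u$ depends only on $(\lambda,u,Au)$. The area formula thus gives a function $\rho=\rho(\lambda,u,Au)\ge0$ such that, for every measurable $\Phi\ge0$ that is even in $u$,
\begin{equation}\label{eq:kacrice}
\E\sum_{j=1}^d\Phi(\lambda_j,u_j,M_{u_j})=\iint\E\big[\rho\,|\det(\lambda-M_u)|\,\Phi(\lambda,u,M_u)\big]\,d\lambda\,du .
\end{equation}
In the $j$-th term on the left, $\iota=j$.

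Now fix $(\lambda,u)$ with $\omega(u)>0$, and let $\nu$ be the number of eigenvalues of $N$ above $\lambda$. Interlacing gives $\iota\in\{\nu+1,\nu+2\}$. The event $\mathcal E=\{\nu\in\{i-2,i-1\}\}$ belongs to $\cG$ and satisfies
\[
\{\iota=i\}\subset\mathcal E\subset\{|\iota-i|\le1\}.
\]
Multiply \eqref{eq:hyp} by the $\cG$-measurable factor $\rho\,|\det(\lambda-N)|\one_{\mathcal E}$ and take expectations:
\[
\E\big[\rho\,|\det(\lambda-M_u)|\,Q\one_{\iota=i}\big]\le\Gamma\,\E\big[\rho\,|\det(\lambda-M_u)|\one_{|\iota-i|\le1}\big].
\]
Multiply by $\omega(u)$, integrate, and apply \eqref{eq:kacrice} to both sides. Since $\omega(u)\le|Hu|^2$, the claim follows.
\end{proof}

For the lower bound we need a small family of bases of $\R^n$. For every nonzero subspace, fix a $1/2$-net of its unit sphere with at most $5^n$ points. Let $\mathcal O$ be the set of orthogonal matrices $O=[o_1,\dots,o_n]$ in which each $o_j$ lies in the net of $\{o_1,\dots,o_{j-1}\}^\perp$. The first $j$ columns of $O\in\mathcal O$ take at most $5^{nj}$ values.

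\begin{lemma}\label{lem:pivot}
Let $B\in\R^{d\times n}$ have rank at most $m$ and nuclear norm at most $1$. There are $O\in\mathcal O$ and $s_1\ge\dots\ge s_n\ge0$ such that
\[
|Bo_j|\le s_j\quad\text{for all }j,\qquad \sum_{j>l}s_j\le8e^{-l/(8m)}\quad\text{for all }l\ge0 .
\]
\end{lemma}
\begin{proof}
Let $B_j$ be the restriction of $B$ to $\{o_1,\dots,o_{j-1}\}^\perp$. Let $s_j$ be its spectral norm and $\nu_j$ its nuclear norm, with $\nu_{n+1}=0$. Choose $o_j$ in the net with $|Bo_j|\ge s_j/2$.

Let $\sigma_i$ and $\sigma_i'$ be the ordered singular values of $B_j$ and $B_{j+1}$, padded with zeros. Then $\sigma_i'\le\sigma_i\le s_j$, so
\[
\frac{s_j^2}4\le|Bo_j|^2=\sum_i\big(\sigma_i^2-(\sigma_i')^2\big)\le2s_j(\nu_j-\nu_{j+1}).
\]
Hence $s_j\le8(\nu_j-\nu_{j+1})$, and $\sum_{j>l}s_j\le8\nu_{l+1}$. The rank bound gives $s_j\ge\nu_j/m$, so that $\nu_{j+1}\le(1-\frac1{8m})\nu_j$.
\end{proof}

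\section{Randomly Truncated Smoothing}

\subsection{The oracle}
Set $q=3+\min\{p,\log m\}$, $q'=q/(q-1)$ and $\psi(s)=\max\{s,0\}^q/q$. For $1\le k\le m$, define
\begin{equation}\label{eq:fk}
f_k(M)=\max_{Y\in\Delta_k}\Big\{\langle M,Y\rangle-\frac1{q'}\tr Y^{q'}\Big\}=\min_{\tau\in\R}\Big\{\tau+\sum_{i\le k}\psi(\lambda_i-\tau)\Big\}.
\end{equation}
The equality follows from von Neumann's trace inequality and Lagrange duality on the simplex. At the optimal $\tau$, the weights $\pi_i=\psi'(\lambda_i-\tau)$ sum to one, and $\sum_{i\le k}\pi_iu_iu_i^T$ is a maximizer. Thus $f_k\in\cF_m$ and $\lmax-1\le f_k\le\lmax$.

\begin{algorithm}[H]
\caption{Randomly Truncated Smoothing}\label{alg}
\begin{algorithmic}
\Require Matrix $X\in S^d$, eigenvector budget $m$, precision $\epsilon$, norm index $p$
\State Draw $W$ and, independently, $k\in\{1,\dots,m\}$ with probability $\frac{2k}{m(m+1)}$
\State Compute the $k$ leading eigenpairs $(\lambda_i,u_i)$ of $3X/\epsilon+W/\sqrt d$
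\State Find $\tau$ such that $\sum_{i\le k}\psi'(\lambda_i-\tau)=1$
\State Output $Y=\sum_{i\le k}\psi'(\lambda_i-\tau)\,u_iu_i^T$
\end{algorithmic}
\end{algorithm}

\subsection{Curvature at the truncation}
We first show that the nonsmooth part of $f_k$ is controlled by $\Lambda_k/k$.

\begin{lemma}\label{lem:det}
If the spectrum is simple on the line $M+\R H$, then
\[
\delta_H^2f_k(M)\le15q\|H\|_p^2+\frac1k\,\delta_H^2\Lambda_k(M).
\]
\end{lemma}
\begin{proof}
Fix a point of the line and freeze $\tau$ at its optimal value there. The function $g=\tau+\sum_{i\le k}\psi(\lambda_i-\tau)$ is $C^2$ along the line, lies above $f_k$, and touches it at the chosen point. Put $c_i=\psi''(\lambda_i-\tau)$. By \eqref{eq:deriv}, at that point,
\[
g''=\sum_{i\le k}c_iH_{ii}^2+2\sum_{i<j\le k}\frac{\pi_i-\pi_j}{\lambda_i-\lambda_j}H_{ij}^2+2\sum_{i\le k<j}\frac{\pi_i-\pi_k}{\lambda_i-\lambda_j}H_{ij}^2+\pi_k\Lambda_k''.
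\]
Both ratios are at most $c_i$, since $\psi'$ is convex and $\lambda_j\le\lambda_k$ for $j>k$. Also $\pi_k\le1/k$ and $\Lambda_k''\ge0$. Therefore $g''\le2\sum_{i\le k}c_i|Hu_i|^2+\Lambda_k''/k$.

We have $c_i=(q-1)\pi_i^{(q-2)/(q-1)}$ and $\sum_i\pi_i^{q'}\le1$. H\"older's inequality gives
\[
\sum_{i\le k}c_i|Hu_i|^2\le(q-1)\Big(\sum_{i\le k}|Hu_i|^q\Big)^{2/q}\le e^2q\,\|H\|_p^2 .
\]
The last step is \eqref{eq:columns} when $q\ge p$. When $q<p$ we have $q>\log m$, and passing from $\ell_q$ to $\ell_p$ costs at most $m^{2/q}\le e^2$.

Since $2e^2<15$, the continuous function
\[
s\mapsto f_k(M+sH)-\tfrac1k\Lambda_k(M+sH)-\tfrac{15}2q\|H\|_p^2s^2
\]
is touched from above, at every point, by a $C^2$ function whose second derivative there is nonpositive. It is therefore concave, which proves the lemma.
\end{proof}

Next we show that an eigenvector contributes less curvature when its index is far from the truncation.

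\begin{lemma}\label{lem:goe}
Let $M=X+W$, with $X\in S^d$ arbitrary. For $1\le i\le k<d$,
\[
\E\sum_{j>k}\frac{H_{ij}^2}{\lambda_i-\lambda_j}\le\frac{72}{\sqrt{k-i+1}}\sum_{j:\,|j-i|\le1}\E|Hu_j|^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta_1\ge\dots\ge\theta_{d-1}$ be the eigenvalues of $M_u$, with unit eigenvectors $w_l$. We apply Lemma~\ref{lem:resample} with $A=X$, with $\cG$ generated by $N$, and with
\[
Q=\sum_{l\ge k}\frac{\langle v,w_l\rangle^2}{|\lambda-\theta_l|}.
\]
At $(\lambda,u)=(\lambda_i,u_i)$ we have $\theta_l=\lambda_{l+1}$ for $l\ge i$, so $\omega(u_i)Q$ is the sum to be bounded. It remains to check \eqref{eq:hyp}. For the rest of the proof, $(\lambda,u)$ is fixed and expectations are conditional on $N$. The variables $v^TMv$ and $b$ are then independent and Gaussian. The first has variance $2$, and the second has identity covariance and some mean $b_0$. Put $n=k-i$.

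\emph{Case $n\le2$.} Let $R=(\lambda-N)^{-1}$. The Cauchy--Schwarz inequality and block inversion give
\[
|y|\,Q\le|y|\,\big|(\lambda-M_u)^{-1}v\big|=\sqrt{1+|Rb|^2}.
\]
Moreover,
\[
\operatorname{Var}y=2+2\|R\|_2^2+4|Rb_0|^2\ge\E\big[1+|Rb|^2\big].
\]
By (G3), \eqref{eq:hyp} holds with $\Gamma=9\le72/\sqrt{n+1}$.

\emph{Case $n\ge3$.} Let $\mu_1\ge\dots\ge\mu_{d-2}$ be the eigenvalues of $N$, let $b_l$ be the coordinates of $b$ in its eigenbasis, and set $B=\sum_{l=i}^{k-1}b_l^2$. On the event $\iota=i$, interlacing gives $\theta_k\le\mu_l\le\lambda$ for $i\le l\le k-1$. On this event, define
\[
\chi(\eta)=\sum_{l\ge k:\ \lambda-\theta_l\le\eta}\langle v,w_l\rangle^2\le1 .
\]
If $\chi(\eta)>0$, then $\eta\ge\lambda-\theta_k$, so these $n$ eigenvalues $\mu_l$ lie within $\eta$ of $\lambda$. Take $z=\lambda+\sqrt{-1}\,\eta$. The Schur complement formula gives
\[
\frac{\chi(\eta)}{2\eta}\le\big|\operatorname{Im}v^T(z-M_u)^{-1}v\big|
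\le\Big|z-v^TMv-\sum_l\frac{b_l^2}{z-\mu_l}\Big|^{-1}\le\frac{2\eta}B .
\]
For the last step, the imaginary part of the Schur complement is at least $\sum_lb_l^2\eta/|z-\mu_l|^2\ge B/(2\eta)$. Consequently, on the event $\iota=i$,
\[
Q=\int_0^\infty\frac{\chi(\eta)}{\eta^2}\,d\eta\le\int_0^\infty\min\Big\{\frac4B,\frac1{\eta^2}\Big\}\,d\eta=\frac4{\sqrt B}.
\]
The variable $B$ is a noncentral chi-square with $n$ degrees of freedom. It dominates a central one stochastically, so $\E[1/B]\le1/(n-2)$. By the Cauchy--Schwarz inequality and (G3), \eqref{eq:hyp} holds with $\Gamma=36/\sqrt{n-2}\le72/\sqrt{n+1}$.
\end{proof}

\subsection{Smoothness and convergence}

\begin{theorem}\label{thm:upper}
Let $1\le m\le d$, and draw $(k,W)$ as in Algorithm~\ref{alg}. The function
\[
F(X)=\frac\epsilon3\,\E\,f_k\Big(\frac{3X}\epsilon+\frac W{\sqrt d}\Big)
\]
is an $(\epsilon,L)$-smoothing with
\[
L\le\frac C\epsilon\Big(\min\{p,\log d\}+\frac{\sqrt d}{m^{1/2+2/p}}\Big).
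\]
The output of Algorithm~\ref{alg} lies in $\Delta_m$ and has mean $\nabla F(X)$.
\end{theorem}
\begin{proof}
By scaling, take $\epsilon=3$. Jensen's inequality and (G2) give $\lmax-1\le F\le\lmax+2$.

Fix $X$ and $H$, and let $M=X+W/\sqrt d$. We apply Lemma~\ref{lem:goe} to $\sqrt d\,M$ and use \eqref{eq:deriv}, noting that $\Lambda_d''=0$. Averaging over $k$ gives
\begin{align*}
\E\Big[\frac1k\Lambda_k''(M)\Big]
&\le\frac{288\sqrt d}{m(m+1)}\sum_{i\le m}\Big(\sum_{k=i}^m\frac1{\sqrt{k-i+1}}\Big)\sum_{j:\,|j-i|\le1}\E|Hu_j|^2\\
&\le\frac{C\sqrt d}{m^{3/2}}\ \E\sum_{j\le\min\{m+1,d\}}|Hu_j|^2
\ \le\ \frac{C\sqrt d}{m^{1/2+2/p}}\,\|H\|_p^2 .
\end{align*}
The last step uses H\"older's inequality and \eqref{eq:columns}. The bound is uniform in $X$. Almost surely the spectrum is simple on $M+\R H$, and then
\[
\delta_H^2\Lambda_k(M)=\int_{-1}^1(1-|s|)\,\Lambda_k''(M+sH)\,ds .
\]
Lemma~\ref{lem:det} and Tonelli's theorem now give
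\[
\delta_H^2F(X)\le\Big(15q+\frac{C\sqrt d}{m^{1/2+2/p}}\Big)\|H\|_p^2 .
\]
Since $q\le C\min\{p,\log d\}$, Lemma~\ref{lem:second} gives the bound on $L$. The output is a subgradient of the sampled function. Its mean is thus a subgradient of $F$, and equals $\nabla F(X)$.
\end{proof}

The random index matters in this proof. With $k=m$ fixed, the terms with $i$ close to $m$ have weights of order one, and the same argument gives only $\sqrt d/m$ in the Frobenius norm.

\begin{corollary}\label{cor:sdp}
Let $\mathcal X$ be compact and convex, with Frobenius diameter $D\ge\epsilon$. Problem \eqref{eq:sdp} can be solved to expected error $O(\epsilon)$ in
\[
T=\Big\lceil\Big(1+\frac{d^{1/4}}{m^{3/4}}\Big)\frac D\epsilon\Big\rceil
\]
iterations, each using one projection onto $\mathcal X$ and $J=\lceil D^2/(\epsilon^2T)\rceil$ independent calls to Algorithm~\ref{alg}. For $m=\lceil d^{1/3}\rceil$, we have $T=O(D/\epsilon)$.
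\end{corollary}
\begin{proof}
For an $L$-smooth convex objective and unbiased gradients of variance $\sigma^2$, Lan's method has expected error $O(LD^2/T^2+\sigma D/\sqrt T)$ after $T$ projections \cite[Corollary 1]{Lan}. Apply it to $F$ with $p=2$. Every $Y\in\Delta_m$ has $\|Y\|_2\le1$, so an average of $J$ outputs has $\sigma^2\le1/J$. Both error terms are $O(\epsilon)$, and returning to $\lmax$ costs at most $\epsilon$.
\end{proof}

\section{Lower bounds}
The first term of \eqref{eq:main} is needed by every smoothing. This is the classical random walk argument from prediction with expert advice, which we include for completeness.

\begin{lemma}\label{lem:log}
Every $(\epsilon,L)$-smoothing satisfies $L\epsilon\ge c\min\{p,\log d\}$.
\end{lemma}
\begin{proof}
Let $n=\lfloor\min\{d,2^p\}\rfloor\ge2$. Let $H_1,H_2,\dots$ be independent diagonal matrices whose first $n$ entries are independent random signs and whose other entries vanish. Then $\|H_j\|_p\le2$. For $X_T=sT^{-1/2}\sum_{j\le T}H_j$ with $s>0$, summing \eqref{eq:smoothing} along the walk gives
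\[
\E\lmax(X_T)-\epsilon\le\E F(X_T)-F(0)\le2Ls^2 .
\]
As $T\to\infty$, the central limit theorem yields $cs\sqrt{\log n}\le\epsilon+2Ls^2$. Optimizing over $s$ completes the proof.
\end{proof}

For the second term, set $n=128m$ and suppose $n\le d$. Let $V=[V_1,V_2]$ be a uniformly random $d\times n$ matrix with orthonormal columns, split into two halves. Put $P_1=V_1V_1^T$ and $P_2=V_2V_2^T$. The next lemma says that lowering one half of this random eigenspace has little effect on any function of $\cF_m$.

\begin{lemma}\label{lem:dvoretzky}
There is an absolute constant $C_0\ge1$ such that, for all $f\in\cF_m$ and $0<z\le t$,
\[
\E f(tP_1+tP_2)\le\E f\big(tP_1+(t-z)P_2\big)+\frac z{32}+C_0\,t\sqrt{\frac nd}.
\]
\end{lemma}
\begin{proof}
Replacing $f$ by $f(t\,\cdot)/t$, we may assume $t=1$.

\emph{Step 1: profiles.} Let $\mathcal B$ be the set of nonincreasing sequences $\beta_1,\dots,\beta_n$ of nonnegative integer multiples of $1/(64n)$ such that
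\[
\sum_j\beta_j\le9,\qquad\sum_{j>n/2}\beta_j\le\frac1{64}.
\]
It has at most $\binom{577n}{n}\le2^{577n}$ elements. For $\beta\in\mathcal B$ and $A\in\R^{d\times n}$, define
\[
h_\beta(A)=\sup\big\{2\tr(U^TYA)-\tr(U^TYU)-f^*(Y)\big\}.
\]
The supremum is over $Y\in\Delta_m$ with $f^*(Y)<\infty$ and $U\in\R^{d\times n}$ with $U^TU=I$, subject to $|YUe_j|\le\beta_j$ for all $j$. We discard the profiles for which no such pair exists. Since $\tr((A-U)^TY(A-U))\ge0$,
\begin{equation}\label{eq:ha}
h_\beta(A)\le f(AA^T).
\end{equation}
The matrix $YU$ has nuclear norm at most one and columns bounded by $\beta_j$, so
\begin{equation}\label{eq:hb}
|h_\beta(A)-h_\beta(A')|\le2\min\Big\{\|A-A'\|_\infty,\ \sum_j\beta_j|(A-A')e_j|\Big\}.
\end{equation}

Given $V$, take a subgradient $Y\in\Delta_m$ of $f$ at $VV^T$ and apply Lemma~\ref{lem:pivot} to $YV$. Round each $s_j$ up to a multiple of $1/(64n)$. The resulting profile is in $\mathcal B$, because $8e^{-8}+1/128\le1/64$. The pair $(Y,VO)$ is admissible for this profile, and its value at $A=VO$ is $f(VV^T)$. Hence
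\begin{equation}\label{eq:hc}
f(VV^T)\le\max_{\beta\in\mathcal B}\ \max_{O\in\mathcal O}\ h_\beta(VO).
\end{equation}

\emph{Step 2: the maximum over bases.} Let $G$ be a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries. Fix $\beta$. Let $h^{(l)}(A)$ be the mean of $h_\beta$ when the columns of $A$ with index at least $2^l$ are replaced by independent Gaussian columns of this law. With $D_l=h^{(l+1)}-h^{(l)}$,
\[
h_\beta(A)-\E h_\beta(G)=\sum_{l\ge0:\ 2^l\le n}D_l(A).
\]
The function $D_l$ depends only on the columns $j<2^{l+1}$. Given the columns $j<2^l$, the variable $D_l(G)$ is centered. By \eqref{eq:hb} and the monotonicity of $\beta$, it is $2^{1+l/2}\beta_{2^l}$-Lipschitz in the remaining columns, for the Frobenius norm.

Each $GO$ has the law of $G$. As $O$ ranges over $\mathcal O$, there are at most $5^{n2^{l+1}}$ distinct variables $D_l(GO)$. Thus (G1) gives
\[
\E\max_{O\in\mathcal O}D_l(GO)\le C\,2^l\beta_{2^l}\sqrt{n/d}.
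\]
Monotonicity also gives $\sum_l2^l\beta_{2^l}\le2\sum_j\beta_j\le18$. Summing over $l$,
\[
\E\max_{O\in\mathcal O}h_\beta(GO)\le\E h_\beta(G)+C\sqrt{n/d}.
\]

\emph{Step 3: the maximum over profiles.} By \eqref{eq:hb}, the map $G\mapsto\max_Oh_\beta(GO)$ is $2$-Lipschitz for the Frobenius norm. Since $\log|\mathcal B|\le Cn$, (G1) and Step 2 give
\[
\E\max_{\beta,O}h_\beta(GO)\le\max_\beta\E h_\beta(G)+C\sqrt{n/d}.
\]
We may realize $V$ as $G(G^TG)^{-1/2}$. Then $\E\|G-V\|_\infty\le C\sqrt{n/d}$ by (G2). Using \eqref{eq:hb} to replace $G$ by $V$ on both sides, and then \eqref{eq:hc}, we obtain
\[
\E f(VV^T)\le\max_\beta\E h_\beta(V)+C_0\sqrt{n/d}.
\]

\emph{Step 4: lowering the second half.} Let $A=[V_1,\sqrt{1-z}\,V_2]$. By \eqref{eq:hb} and \eqref{eq:ha}, every profile satisfies
\[
h_\beta(V)\le h_\beta(A)+2\big(1-\sqrt{1-z}\big)\sum_{j>n/2}\beta_j\le f\big(P_1+(1-z)P_2\big)+\frac z{32}.
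\]
Taking expectations completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Every $(\epsilon,L)$-smoothing $F=\E f_\xi$ with $f_\xi\in\cF_m$ satisfies
\[
L\epsilon\ge c\Big(\min\{p,\log d\}+\frac{\sqrt d}{m^{1/2+2/p}}\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:log}, only the second term remains. Let $n=128m$ and $\kappa=C_0\sqrt{n/d}$. If $\kappa>1/8$, that term is bounded by an absolute constant, and Lemma~\ref{lem:log} covers it too. Assume $\kappa\le1/8$, so that $n\le d$.

Let $\varphi(\alpha,\alpha')=\E F(\alpha P_1+\alpha'P_2)$. This function is convex and symmetric. Put $t=2\epsilon$ and $s=8\kappa t\le t$. The bias bound gives $\varphi(t,t)-\varphi(0,0)\ge t/2$, so by convexity
\[
\varphi(t+s,t+s)\ge\varphi(t,t)+s/2 .
\]
Apply Lemma~\ref{lem:dvoretzky} to each $f_\xi$, at height $t+s$ and with $z=2s$, and average over $\xi$:
\[
\varphi(t+s,t-s)\ge\varphi(t+s,t+s)-\frac s{16}-2\kappa t\ge\varphi(t,t)+\frac{3s}{16}.
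\]
For $H=s(P_1-P_2)$ we have $\|H\|_p^2=s^2n^{2/p}$. By symmetry and Lemma~\ref{lem:second},
\[
\frac{3s}8\le\E\,\delta_H^2F(tP_1+tP_2)\le Ls^2n^{2/p}.
\]
Hence $L\epsilon\ge3/(128\,\kappa\,n^{2/p})\ge c\sqrt d/m^{1/2+2/p}$.
\end{proof}

\section{Low-rank perturbations}
Algorithm~\ref{alg} uses dense noise. We now find the price of restricting the rank of the noise when $m=1$. We do not know the joint dependence on $r$ and $m>1$.

\begin{theorem}\label{thm:rank}
For $2\le r\le d$ and $2\le p\le\infty$,
\[
c\,\frac d{\sqrt r}\le K'_p(d,r)\le C\,\frac d{\sqrt r}.
\]
The upper bound is attained by $F(X)=\E\lmax(X+GG^T)$, where $G$ is a standard Gaussian $d\times r$ matrix.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} By (G2), $0\le F-\lmax\le Cd$. It suffices to prove $\delta_H^2F\le36\|H\|_\infty^2/\sqrt r$.

Apply Lemma~\ref{lem:resample} with $A=X+GG^T$, any $\sigma>0$, $i=1$, and
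\[
Q=|v^T(\lambda-M_u)^{-1}v|=1/|y| .
\]
By \eqref{eq:deriv}, $\lambda_1''=2\omega(u_1)Q(\lambda_1,u_1,M_{u_1})$. For fixed $(\lambda,u)$, put $g_0=G^Tu$ and $g=G^Tv$, and let $\bar G$ be the block of $G$ along $\{u,v\}^\perp$. Let $\cG$ be generated by $W$, $g_0$, $\bar G$ and $\langle g,g_0\rangle$. Both $N$ and $Au=Xu+Gg_0$ are $\cG$-measurable. Given $\cG$, the component $g_\perp$ of $g$ orthogonal to $g_0$ is standard Gaussian in dimension $r-1$.

Almost surely, $\iota=1$ implies the $\cG$-measurable event $\lambda-N\succ0$. On that event, $y$ equals $-g_\perp^TTg_\perp$ plus an affine function of $g_\perp$. Here $T$ is the compression of $I+\bar G^T(\lambda-N)^{-1}\bar G$ to $g_0^\perp$, so $T\succeq I$. It follows that
\[
\operatorname{Var}(y\mid\cG)\ge2\|T\|_2^2\ge2(r-1)\ge r .
\]
By (G3), \eqref{eq:hyp} holds with $\Gamma=9/\sqrt r$. Hence $\E\lambda_1''\le36\|H\|_\infty^2/\sqrt r$, uniformly in $X$ and $\sigma$. Integrate along the direction $H$ as in Theorem~\ref{thm:upper}, and let $\sigma\to0$ in the resulting bound on second differences.

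\textbf{Lower bound.} If $r>d/1152$, the claim follows from Theorem~\ref{thm:lower} with $m=1$. Assume $r\le d/1152$, and let $F=\E f_\xi$ be an $(\epsilon,L)$-smoothing with $f_\xi\in\mathcal R_r$. Put $t=16\epsilon$ and $\kappa=9\sqrt r/d\le1/4$. Let $(v_1,v_2)$ be a uniformly random orthonormal pair, and let $P=v_1v_1^T+v_2v_2^T$. For $f\in\mathcal R_r$, define
\[
\varphi_f(\alpha,\alpha')=\E f(\alpha v_1v_1^T+\alpha'v_2v_2^T).
\]
Call $f$ \emph{good} if $\varphi_f(t,t)-f(0)\ge7t/8$. The quantity $t-\varphi_{f_\xi}(t,t)+f_\xi(0)$ is nonnegative and has mean at most $\epsilon$. By Markov's inequality, $f_\xi$ is good with probability at least $1/2$.

Fix a good $f$. Let $\Pi$ be the orthogonal projector onto the span of the ranges of its matrices $Z_l$, and let $\zeta=f(0)\ge0$. Every unit vector $u$ satisfies
\[
u^TZ_lu\le\zeta|\Pi u|^2,\qquad|Pu|^2\le|(I-\Pi)u|^2+3\|P\Pi\|_\infty .
\]
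Since $\E\|P\Pi\|_\infty\le\sqrt{2r/d}\le1/24$, we get $\varphi_f(t,t)\le\max\{t,\zeta\}+t/8$. As $f$ is good, this forces $\zeta\le t/4$.

Consider the Lipschitz function $h(v)=f(tvv^T)$ on the unit sphere. We claim that its spherical gradient, wherever it exists, satisfies
\begin{equation}\label{eq:grad}
|\nabla h(v)|\le2t|\Pi v| .
\end{equation}
Let $Z_l$ and the unit vector $u$ attain $h(v)=t\langle u,v\rangle^2+u^TZ_lu$. If $\vartheta$ is the angle between the lines spanned by $u$ and $v$, then $|\nabla h(v)|=2t\sin\vartheta\cos\vartheta\le t$. This proves \eqref{eq:grad} when $|\Pi v|\ge1/2$.

Otherwise, $\lambda=h(v)\ge t|(I-\Pi)v|^2\ge3t/4>2\zeta$. The eigenvalue equation shows that $u$ is parallel to $(I-Z_l/\lambda)^{-1}v$. The matrix $(I-Z_l/\lambda)^{-1}-I$ has eigenvalues in $[-1,1]$ and vanishes on $\ker\Pi$. Thus $v$ is within $|\Pi v|$ of the line spanned by $u$. This means $\sin\vartheta\le|\Pi v|$, and \eqref{eq:grad} follows.

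We now integrate along a great circle, as in the Maurey--Pisier argument \cite{Pis}. Let $v(\theta)=v_1\cos\theta+v_2\sin\theta$. Since $u^TPu=\max_\theta\langle u,v(\theta)\rangle^2$, we have $f(tP)=\max_{0\le\theta\le\pi}h(v(\theta))$. Each $(v(\theta),v'(\theta))$ is a uniformly random orthonormal pair, so
\[
\varphi_f(t,t)-\varphi_f(t,0)\le\int_0^\pi\E\big|\langle\nabla h(v(\theta)),v'(\theta)\rangle\big|\,d\theta\le\frac{2\pi t\sqrt{r/d}}{\sqrt{d-1}}\le\kappa t .
\]
In particular, $\varphi_f(t,0)-f(0)\ge t/2$. Put $s=4\kappa t\le t$. The function $f$ is convex and monotone for the semidefinite order, so
\[
\varphi_f(t+s,t-s)\ge\varphi_f(t+s,0)\ge\varphi_f(t,0)+\frac s2\ge\varphi_f(t,t)+\frac s4 .
\]
When $f$ is not good, convexity and symmetry still give $\varphi_f(t+s,t-s)\ge\varphi_f(t,t)$. Averaging over $\xi$, with $H=s(v_1v_1^T-v_2v_2^T)$, yields
\[
\frac s4\le\E\,\delta_H^2F(tP)\le2Ls^2 .
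\]
Hence $L\epsilon\ge1/(512\kappa)\ge c\,d/\sqrt r$.
\end{proof}

\begin{corollary}\label{cor:daek}
For fixed $k\ge3$ and $d\ge k$, the smoothness constant of $F_{k,\epsilon}$ in the Frobenius norm is $\Theta(d/\epsilon)$, with constants depending only on $k$.
\end{corollary}
\begin{proof}
The samples in \eqref{eq:daek} belong to $\mathcal R_k$ and the bias is at most $k\epsilon$. Theorem~\ref{thm:rank} gives $L\ge c\,d/(k^{3/2}\epsilon)$. The upper bound $L\le\frac k{k-2}\frac d\epsilon$ is \cite[Proposition 3.7]{dAEK}.
\end{proof}

\end{document}
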